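# The Price of Matching the Best Realized Error in Estimator Selection for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimator selection for off-policy evaluation aims to choose an estimate whose error is within a constant factor of the smallest error on the observed data. The guarantees for SLOPE (Su et al., 2020) and SLOPE++ (Tucker & Lee, 2021) compare instead with an upper bound on that error. We determine how far they can be strengthened toward the original goal, for $M\ge2$ jointly Gaussian estimators with known nonincreasing variances and nondecreasing absolute biases. As the failure probability $\delta\to0$, the optimal factor in the worst case over the variances is
$$(1+o(1))\,\frac{2(M-1)}{\sqrt\pi}\,\frac{\sqrt{\log(1/\delta)}}{\delta},$$
uniformly in $M$. For small $\delta$, we also find the optimal factor for every variance sequence, up to universal constants. A new selection procedure attains these bounds. For fixed $M$ and union-bound confidence widths, SLOPE and SLOPE++ asymptotically exceed the worst-case optimum by factors of exactly $4$ and $\sqrt6$.

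## 1. Introduction

Off-policy estimators usually come in families indexed by a bandwidth, a clipping level or a horizon, and their accuracy depends on choosing that index well. Approaches to selection include Lepski's principle (Su et al., 2020; Tucker & Lee, 2021), cross-validation (Cief et al., 2024) and, for fitted value functions, Bellman tournaments (van der Laan et al., 2026).

Tucker & Lee (2021) state the goal as finding an index $\hat i$ with
$$|\hat\theta_{\hat i}-\theta^*|\le \mathrm{CONST}\times\min_i|\hat\theta_i-\theta^*| \tag{1}$$
for a universal constant. However, their theorem replaces each realized error on the right by a bias plus a confidence width. Su et al. (2020) make the same replacement and observe that it typically leaves convergence rates unchanged. Neither work determines whether (1) is attainable, or with what constant.

We answer this question for Gaussian estimators with known variances and monotone bias. No universal constant is possible, even if the first estimator is unbiased and the procedure may output any real number. We give matching upper and lower bounds for every variance sequence when the failure probability is small, and we compare SLOPE and SLOPE++ with the optimum. We also show that the lower bound applies to bandwidth selection in a continuous-action bandit with Gaussian rewards, where the procedure sees the entire log.

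## 2. Background

We are given estimates $\hat\theta_1,\dots,\hat\theta_M$ of a real number $\theta^*$, with $M\ge2$. Write $\bar\theta_i=\mathbb E\hat\theta_i$ and
$$\mathrm{BIAS}(i)=|\bar\theta_i-\theta^*|,\qquad e_i=\hat\theta_i-\theta^*,\qquad m=\min_i|e_i|.$$

Confidence bounds alone cannot give (1). Let the estimates be a uniformly random permutation of $1,\dots,M$, and let $\theta^*\in\{1,\dots,M\}$. The biases are equal, the deviations are bounded and $m=0$. For some $\theta^*$, any given procedure violates (1) with probability at least $1-1/M$, whatever the constant.

We therefore work in the Gaussian regime, which underlies the asymptotic confidence intervals in the experiments of both papers. An *instance* is a value $\theta^*$ and a law of $\hat\theta$ such that:

1. $\hat\theta$ is jointly Gaussian, with known standard deviations $\sigma_1\ge\dots\ge\sigma_M>0$ and arbitrary unknown correlations.
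2. $\mathrm{BIAS}(1)\le\dots\le\mathrm{BIAS}(M)$.

A procedure with output $T$ has *ratio $C$ at level $\delta$* if $\mathbb P(|T-\theta^*|>Cm)\le\delta$ on every instance. Let $C^*(\sigma,\delta)$ be the infimum of the ratios of selection procedures $T=\hat\theta_{\hat i}$, with randomization allowed. Throughout, $g_i=(\hat\theta_i-\bar\theta_i)/\sigma_i$ and $\gamma=\sqrt{2/\pi}$.

### 2.1. SLOPE and SLOPE++

Let $\mathrm{CNF}(i)$ be nonincreasing bounds on $|\hat\theta_i-\bar\theta_i|$ that hold simultaneously with probability $1-\delta$. Say that $i$ *passes* $j<i$ if
$$|\hat\theta_i-\hat\theta_j|\le a\,\mathrm{CNF}(i)+b\,\mathrm{CNF}(j).$$
SLOPE uses $(a,b)=(2,2)$ and returns the largest $i$ such that all pairs in $\{1,\dots,i\}$ pass. This agrees with its usual definition, because pairwise intersecting intervals have a common point. SLOPE++ uses $(a,b)=(1,\sqrt6-1)$ and returns the largest $i$ that passes every $j<i$. With probability $1-\delta$, its error is at most $(3+\sqrt6)\min_i(\mathrm{BIAS}(i)+\mathrm{CNF}(i))$.

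Combining this guarantee with Gaussian anti-concentration and a union bound gives a ratio of order $M\sqrt{\log(M/\delta)}/\delta$. We know of no earlier lower bound for this ratio.

### 2.2. Related ideas

Our procedure is a variant of the method of Lepskii (1991), in the interval form of Goldenshluger & Nemirovski (1997). Calibrating thresholds by the cost of false alarms in the absence of bias follows Spokoiny & Vial (2009). The change of measure in our lower bound goes back to Lepskii (1991) and Brown & Low (1996). These works use deterministic benchmarks.

For realized benchmarks under norm losses, Hall & Marron (1987) give lower bounds in density estimation, and Jahn (2022) proves an inequality like (1) for mildly ill-posed inverse problems. A scalar error behaves differently because it can nearly vanish by chance. The role of $\sum_i1/\sigma_i$ in the minimum of Gaussian magnitudes is known from Gordon et al. (2006).

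## 3. Methods

Define
$$H_i=\sum_{j\le i}\frac1{\sigma_j},\qquad D_i=\sigma_iH_i\in[1,i],\qquad D=\max_iD_i.$$
Thus $D_i$ is an effective count of the estimators up to $i$ whose precision is comparable to that of $i$. Give index $i$ the *level* $\ell(i)=\lfloor\log_2(H_M/H_i)\rfloor$, and let $d_\ell$ be the largest $D_i$ at level $\ell$. Summing over occupied levels, set
$$\Psi(x)=\sum_\ell\min\{2^\ell,1/\delta\}\exp\Big(-\frac{x^2}{2d_\ell^2}\Big).$$
Let $\Lambda\ge0$ be the unique solution of $\Psi(\Lambda)=1$. It depends only on $\sigma$ and $\delta$.

**Theorem 1.** *For every $\epsilon>0$ there are $K,\delta_0>0$, depending only on $\epsilon$, such that under Assumptions 1 and 2, for all $M\ge2$, all $\sigma$ and all $\delta\le\delta_0$,*
$$\Big|\,\delta\,C^*(\sigma,\delta)-\sqrt{2/\pi}\;\Lambda\,\Big|\le\epsilon\Lambda+KD
\qquad\text{and}\qquad \delta\,C^*(\sigma,\delta)\ge D/K.$$
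*The lower bounds hold for randomized procedures with arbitrary real outputs, on a family of instances with one known covariance matrix and $\mathrm{BIAS}(1)=0$.*

Fixing $\epsilon$ shows that, for $\delta$ below a universal constant,
$$C^*(\sigma,\delta)\asymp(\Lambda+D)/\delta$$
up to universal factors. The theorem also gives the leading constant whenever $\delta\to0$ and $\Lambda/D\to\infty$. We evaluate two such cases in Section 3.3.

In the proof we take $\epsilon\le1/10$ and obtain $O(\epsilon)\Lambda$ in place of $\epsilon\Lambda$, which suffices. The positive constants $c,K$ may change from line to line and never depend on $M$, $\sigma$ or $\delta$. Since $d_\ell\le D$,
$$\Psi(x+yD)\le e^{-y^2/2}\,\Psi(x)\qquad(x,y\ge0). \tag{2}$$
Each half of the proof chooses a number $\lambda>0$ and sets
$$\tau_i=\lambda/H_i,\qquad t_i=\tau_i/\sigma_i=\lambda/D_i.$$

### 3.1. The procedure and the upper bound

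Let $\lambda=(\Lambda+yD)/(1-3\epsilon)$, where $y\ge2/\epsilon$ is a constant fixed below. Put $q=\lceil1/\epsilon\rceil$ and group the indices by the value of $\lfloor q\log_2(H_M/H_i)\rfloor$. Call the first index of each group its *checkpoint*. Each level has at most $q$ checkpoints. The checkpoint $j$ of an index $i$ satisfies $j\le i$ and $H_i\le(1+\epsilon)H_j$.

**Procedure.** Start with all $M$ estimates and visit the checkpoints in increasing order. At checkpoint $j$, discard the remaining estimates outside
$$I(j)=[\hat\theta_j-\tau_j,\ \hat\theta_j+\tau_j].$$
If this would discard all of them, stop instead. Return any remaining estimate.

Write $E=|e_{\hat i}|$, and call a checkpoint $j$ *good* if $|e_j|\le(1-\epsilon)\tau_j$.

**Lemma 1.** *Suppose $E>2m/\epsilon^2$, and let $j$ be a checkpoint such that all earlier checkpoints are good. Then $E\le\tau_j+|e_j|$ if $j$ is good, and $E\le2|e_j|/\epsilon$ otherwise.*

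*Proof.* If the procedure completes the step at $j$, then $E\le\tau_j+|e_j|$, which gives both claims.

Otherwise it stops at a checkpoint $l\le j$, and no estimate lies in all the intervals up to and including $I(l)$. In particular, $\hat\theta_l\notin I(l')$ for some checkpoint $l'<l$. Since $l'$ is good, $|e_l|>\epsilon\tau_{l'}$. The output lies in $I(l')$, so
$$E\le2\tau_{l'}<2|e_l|/\epsilon.$$
Suppose $l$ were good. The best estimate also misses one of these intervals, and the $\tau_i$ decrease, so $m>\epsilon\tau_l\ge\epsilon|e_l|>\epsilon^2E/2$. This contradicts the hypothesis. Hence $l$ is not good, so $l=j$ and the claim follows. □

The next lemma controls the chance that one estimate is unusually accurate while another deviates, whatever their correlation.

**Lemma 2.** *For all $i,j$, all $A,s\ge0$ and all $B>0$,*
$$\mathbb P(|e_i|\le A+B|g_j|)\le(\gamma A+B)/\sigma_i, \tag{3}$$
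$$\mathbb P(|e_i|\le B|g_j|,\ |g_j|\ge s)\le(B/\sigma_i)(1+s)e^{-s^2/2}. \tag{4}$$
*If $\mathrm{BIAS}(i)\ge\beta>0$, then also*
$$\mathbb P\big(|e_i|\le\min\{\beta/2,\ B(1+|g_j|)\}\big)\le(3B/\sigma_i)\,e^{-\beta^2/(16\sigma_i^2)}. \tag{5}$$

*Proof.* Write $g_j=\rho g_i+\sqrt{1-\rho^2}\,g'$ with $g'$ standard normal and independent of $g_i$. Then $g_j^2\le g_i^2+g'^2$, and $\mathbb P(g'^2\ge x)\le e^{-x_+/2}$. Let $f_i$ be the density of $e_i$, and let $u$ be the value of $g_i$ when $e_i=w$. For every $x\ge0$,
$$f_i(w)\,\mathbb P(|g_j|\ge x\mid e_i=w)\le\frac{e^{-\max\{u^2,x^2\}/2}}{\sqrt{2\pi}\,\sigma_i}.$$
Integrating over $w$ with $x=(|w|-A)_+/B$ gives (3). Taking $x=\max\{s,|w|/B\}$ gives (4). For (5), take $x=(|w|/B-1)_+$ and use $\max\{u^2,x^2\}\ge(u^2+x^2)/2$, noting that $|u|\ge\beta/(2\sigma_i)$ when $|w|\le\beta/2$. □

*Proof of the upper bound.* Let $C\ge\max\{D/\delta,2/\epsilon^2\}$. Let $k$ be the last index with $\mathrm{BIAS}(k)\le\epsilon\tau_k$, or $k=0$ if there is none. By monotonicity, $\mathrm{BIAS}(j)\le\epsilon\tau_j$ for all $j\le k$. Lemma 1 applies on the event $E>Cm$, which we split into three cases.

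**Case 1: some checkpoint up to $k$ is not good.** Let $j$ be the first. Then $|g_j|\ge s_j:=(1-2\epsilon)t_j$ and $|e_j|\le2\sigma_j|g_j|$. Lemma 1 gives $m\le B|g_j|$ with $B=4\sigma_j/(\epsilon C)$, and $BH_M\le(8/\epsilon)\,\delta\,2^{\ell(j)}$.

Summing (4) over $i$, or using only the tail of $g_j$, bounds the probability for this $j$ by
$$\min\{1,BH_M\}(1+s_j)e^{-s_j^2/2}\le K\delta\min\{2^{\ell(j)},1/\delta\}\,e^{-(1-3\epsilon)^2t_j^2/2}.$$
By (2), the sum over checkpoints is at most $K\delta\,\Psi(\Lambda+yD)\le K\delta e^{-y^2/2}$. Here $K$ does not depend on $y$. Fix $y$ so that this bound is at most $\epsilon\delta$.

**Case 2: all checkpoints up to $k$ are good, and $m=|e_i|$ for some $i\le k$.** Let $j$ be the checkpoint of $k$. Lemma 1 gives $E\le(1+\epsilon)\tau_j+\sigma_j|g_j|$. Summing (3) over $i\le k$ bounds the probability by
$$\frac{H_k\big(\gamma(1+\epsilon)\tau_j+\sigma_j\big)}{C}\le\frac{\gamma(1+\epsilon)^2\lambda+2D}{C}.$$

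**Case 3: all checkpoints up to $k$ are good, and $m=|e_i|$ for some $i>k$.** Let $\beta=\mathrm{BIAS}(k+1)>\epsilon\tau_{k+1}$, and let $j$ be the checkpoint of $k+1$. Then $\tau_j\le2\beta/\epsilon$. Since $t_j\ge y\ge2/\epsilon$, we have $\sigma_j\le\beta$ and hence $|e_j|\le\beta(1+|g_j|)$.

Either conclusion of Lemma 1 now gives $m\le B(1+|g_j|)$ with $B=3\beta/(\epsilon C)$. By Markov's inequality, $B(1+|g_j|)>\beta/2$ has probability at most $4B/\beta$. With $H_0=0$, we have $1/\sigma_i=H_i-H_{i-1}\ge H_i/D$. So (5) bounds the probability of this case by
$$\frac{4B}\beta+3B\sum_{i>k}\frac{e^{-\beta^2/(16\sigma_i^2)}}{\sigma_i}
\le\frac{4B}\beta+3B\int_0^\infty e^{-\beta^2h^2/(16D^2)}\,dh\le\frac{KD}{C}.$$

Adding the cases,
$$\mathbb P(E>Cm)\le\epsilon\delta+\frac{\gamma(1+\epsilon)^2\lambda+KD}{C}.$$
This is at most $\delta$ for an admissible $C$ with $\delta C=(1+O(\epsilon))\gamma\Lambda+KD$. □

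### 3.2. The lower bound

Let $\Gamma_{ij}=\min\{\sigma_i^2,\sigma_j^2\}$. We prove the bound for any covariance matrix $\Sigma$ with diagonal $(\sigma_i^2)$ such that
$$\Sigma\succeq(1-\epsilon)\Gamma,\qquad\Sigma\succeq\eta\,\mathrm{diag}(\sigma_i^2) \tag{6}$$
for some $\eta>0$. Constants, including $\delta_0$, may now also depend on $\eta$. For Theorem 1, take $\Sigma=(1-\epsilon)\Gamma+\epsilon\,\mathrm{diag}(\sigma_i^2)$ and $\eta=\epsilon$.

By (6), correlations between distinct estimates are at most $1-\eta$ in magnitude. Thus $\hat\theta_i$ has density at most $1/\sigma_i$, and each pair has joint density at most $K/(\sigma_i\sigma_j)$.

**The instances.** Let $v_k(i)=\min\{1,\sigma_i^2/\sigma_k^2\}$, and let $\mathbb P_{k,\theta}$ be the instance
$$\theta^*=\theta,\qquad\hat\theta\sim\mathcal N(\theta v_k,\Sigma).$$
Its first $k$ estimators are unbiased, and the remaining biases are nondecreasing. Write $\mathbb P_0$ for $\mathcal N(0,\Sigma)$.

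Let $S_k=\sigma_kv_k^\top\Sigma^{-1}\hat\theta$. Since $\sigma_k^2v_k$ is the $k$th column of $\Gamma$, Cauchy–Schwarz gives $\sigma_k^2(x^\top v_k)^2\le x^\top\Gamma x$ for all $x$. By (6), the variance $\nu_k$ of $S_k$ is therefore at most $1/(1-\epsilon)$. The likelihood ratios are
$$\frac{d\mathbb P_{k,\theta+u\sigma_k}}{d\mathbb P_{k,\theta}}=\exp\big(u(S_k-\mathbb E_{k,\theta}S_k)-u^2\nu_k/2\big). \tag{7}$$

For an interval $W$, let $\mathrm{COV}(W,r)$ be the fraction of $W$ that lies within distance $r$ of some estimate.

**Lemma 3.** *For $p\in(0,1)$ and $L\ge1$ there are $c_0,K_0>0$, depending only on $p,L,\eta$, with the following property. Let $\hat\theta\sim\mathcal N(\mu,\Sigma)$ and $s,r>0$. Let $J$ be a set of indices with $|\mu_i|\le\sigma_i$ and $\sigma_i\ge s$, and put $h=\sum_{i\in J}1/\sigma_i$. If $sh\ge K_0$ and $W\subseteq[-Ls,Ls]$ is an interval of length at least $s$, then*
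$$\mathbb P\big(\mathrm{COV}(W,r)\ge c_0\min\{1,rh\}\big)\ge1-p.$$

*Proof.* Constants in this proof depend on $p,L,\eta$. Taking $K_0\ge4$ and decreasing $r$ if necessary, we may assume $r\le1/h\le s/4$. Let $N$ count the indices in $J$ whose estimates lie in the middle half of $W$. Let $Q$ count the ordered pairs of distinct such indices whose estimates are within $2r$.

By (6), we can write $\hat\theta_i=Y_i+\sqrt\eta\,\sigma_iZ_i$, where the $Z_i$ are independent standard normals, independent of $Y$, and $\mathbb EY_i^2\le2\sigma_i^2$ for $i\in J$. By Markov's inequality, with probability at least $1-p/3$, the indices with $|Y_i|\le\sqrt{12/p}\,\sigma_i$ contribute at least half of $h$.

Given $Y$, each such estimate lands in the middle half of $W$ with probability at least $cs/\sigma_i$. So $N$ is a sum of conditionally independent indicators with conditional mean at least $csh$. For large $K_0$, Chebyshev's inequality gives $N\ge csh/2$ except with further probability $p/3$.

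The pair density bound gives $\mathbb EQ\le Ksrh^2\le Ksh$, so $Q\le3Ksh/p$ except with probability $p/3$. The $N$ intervals of radius $r$ around the counted estimates lie in $W$. Applying Cauchy–Schwarz to the sum of their indicators shows that their union has length at least
$$\frac{(2rN)^2}{2r(N+Q)}\ge c\,rsh.$$
Dividing by $|W|\le2Ls$ proves the claim. □

*Proof of the lower bounds.* Let $T$ have ratio $C>0$ at level $\delta$ on all the instances $\mathbb P_{k,\theta}$. We include its random seed in the sample space. Let $\mathrm{FAIL}(W)$ be the fraction of $\theta\in W$ for which $|T-\theta|>C\min_i|\hat\theta_i-\theta|$. Then
$$\mathrm{dist}(T,W)>Cr\quad\Longrightarrow\quad\mathrm{FAIL}(W)\ge\mathrm{COV}(W,r). \tag{8}$$
If $W\subseteq[-L\sigma_k,L\sigma_k]$, averaging the guarantee under $\mathbb P_{k,\theta}$ over $\theta\in W$ and applying (7) gives
$$\mathbb E_0\big[e^{-L|S_k|-L^2}\,\mathrm{FAIL}(W)\big]\le\delta. \tag{9}$$

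**Step 1: $\delta C\ge cD$.** Take $K_0$ from Lemma 3 with $p=1/8$ and $L=2$.

If $D\ge K_0$, choose $k$ with $D_k=D$, and let $W_\pm=\pm[\sigma_k,2\sigma_k]$ and $r=\sigma_k/(2C)$. Apply Lemma 3 with $J=\{1,\dots,k\}$ and $s=\sigma_k$. With $\mathbb P_0$-probability at least $1/2$, we have $|S_k|\le3$ and both coverages are at least $c\min\{1,D/C\}$.

If $D<K_0$, let $W_+=[\sigma_1,2\sigma_1]$, $W_-=[-\sigma_2,0]$ and $r=\sigma_1/(3C)$. The correlation bound gives $\mathbb P_0(\hat\theta_1\in W_+,\hat\theta_2\in W_-)\ge c$. For large $K$, at least half of this probability remains after requiring $|S_1|,|S_2|\le K$. On this event both coverages are at least $\min\{1,1/(3C)\}\ge c\min\{1,D/C\}$.

In either case, $T$ is farther than $Cr$ from one of the two intervals. Add (9) for the two intervals, using indices $1$ and $2$ in the second case. By (8), $2\delta\ge c\min\{1,D/C\}$. For small $\delta_0$, this gives $\delta C\ge cD$.

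For the remaining steps, put
$$\lambda=\max\{(1+4\epsilon)\delta C/\gamma,\ yD\},$$
where $y\ge2$ is a new constant fixed in Step 3. Increase $C$, if necessary, so that $\gamma\lambda=(1+4\epsilon)\delta C$. Note that $t_k\ge y$. For $k\ge1$, write
$$\mathbb P_k=\mathbb P_{k,\tau_k},\qquad \tilde S_k=S_k-\mathbb E_kS_k,\qquad A_k=\{\epsilon\tau_k\le T\le3\tau_k\}.$$

**Step 2: $\mathbb P_k(A_k)\ge p$ for a constant $p\in(0,1)$ that does not depend on $y$.** Let $r=(1-\epsilon)\tau_k/C$. Then $\gamma rH_k\ge(1+2\epsilon)\delta$, and $r/\sigma_i\le rH_k\le2\delta$ for $i\le k$.

For $\theta\in[\tau_k,\tau_k+\sigma_k]$, let $U_\theta=\{\min_{i\le k}|\hat\theta_i-\theta|\le r\}$. For small $\delta_0$, Bonferroni's inequality gives
$$\mathbb P_{k,\theta}(U_\theta)\ge\gamma rH_ke^{-2\delta^2}-K(rH_k)^2\ge(1+\epsilon)\delta.$$
If $U_\theta$ occurs and $T$ meets its guarantee, then $|T-\theta|\le(1-\epsilon)\tau_k$, so $A_k$ occurs. Hence $\mathbb P_{k,\theta}(U_\theta\cap A_k)\ge\epsilon\delta$.

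Let $N$ count the $i\le k$ with $|\hat\theta_i-\tau_k|\le2\sigma_k$. The density bounds give $\mathbb E_kN^2\le KD_k^2$. The fraction of $\theta\in[\tau_k,\tau_k+\sigma_k]$ for which $U_\theta$ occurs is at most $2rN/\sigma_k$. Averaging over $\theta$, then using (7) and Hölder's inequality,
$$\epsilon\delta\le\mathbb E_k\Big[\mathbf 1_{A_k}e^{|\tilde S_k|}\frac{2rN}{\sigma_k}\Big]
\le\mathbb P_k(A_k)^{1/4}\big(\mathbb E_ke^{4|\tilde S_k|}\big)^{1/4}KrH_k
\le K\delta\,\mathbb P_k(A_k)^{1/4}.$$
This proves the claim.

**Step 3: the events $A_k$ cause failures when all estimators are unbiased.** Fix $L=\sqrt{8/p}$, $y=2L/\epsilon$ and $W=[-L\sigma_M,L\sigma_M]$. Consider an index $k$ with
$$H_M\ge2t_k^2H_k. \tag{10}$$
Let $J=\{i:\sigma_i\le\sigma_k/t_k\}$. The last index $n$ outside $J$ satisfies
$$H_n=D_n/\sigma_n\le\lambda t_k/\sigma_k=t_k^2H_k\le H_M/2.$$
So $M\in J$ and $h=\sum_{i\in J}1/\sigma_i\ge H_M/2$. Under $\mathbb P_k$, an estimate with $i\in J$ has mean $t_k\sigma_i^2/\sigma_k\le\sigma_i$.

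Let $r=\epsilon\tau_k/(3C)$. With $\mathbb P_k$-probability at least $1-p/4$,
$$\mathrm{COV}(W,r)\ge c\min\{1,rH_M\}\ge c\,\delta\min\{2^{\ell(k)},1/\delta\}. \tag{11}$$
To see this, take $K_0$ from Lemma 3 for $p/4$ and $L$. If $\sigma_Mh\ge K_0$, the lemma applies with $s=\sigma_M$. Otherwise $1/\sigma_M\ge h/K_0$, and the single estimate $\hat\theta_M$ gives (11) whenever it lies in $W$. That has probability at least $1-2/L^2=1-p/4$.

By Cauchy–Schwarz, $|\mathbb E_kS_M|\le t_k\sqrt{\nu_k\nu_M}\le2t_k$. Step 2 and Chebyshev's inequality therefore give an event $G_k\subseteq A_k$ with $\mathbb P_k(G_k)\ge p/2$ on which (11) holds, $|\tilde S_k|\le K$ and $|S_M|\le Kt_k$. By (7) with $u=-t_k$,
$$\mathbb P_0(G_k)\ge c\exp\Big(-\frac{t_k^2}{2(1-\epsilon)}-Kt_k\Big).$$
Our choice of $y$ gives $L\sigma_M\le\epsilon\tau_k/2$, so $\mathrm{dist}(T,W)>Cr$ on $A_k$. Since $(1+\epsilon)^2>1/(1-\epsilon)$, terms linear in $t_k$ can be absorbed. Then (8) and (11) yield
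$$\mathbb E_0\big[\mathbf 1_{A_k}e^{-L|S_M|-L^2}\mathrm{FAIL}(W)\big]\ge c\,\delta\min\{2^{\ell(k)},1/\delta\}\,e^{-(1+\epsilon)^2t_k^2/2}. \tag{12}$$

**Step 4: summing over levels.** From each occupied level $\ell$, choose an index $k$ with $D_k=d_\ell$. Since $2^\ell\tau_M\le\tau_k<2^{\ell+1}\tau_M$, at most $K$ of the corresponding events $A_k$ can occur together.

Sum (12) over the chosen indices that satisfy (10), and compare with (9) for the index $M$. These levels contribute at most $K$ to $\Psi((1+\epsilon)\lambda)$. Every other level has $t_k^2>2^{\ell}/2$, so together they contribute at most $\sum_{\ell\ge0}2^\ell e^{-2^\ell/4}$.

Thus $\Psi((1+\epsilon)\lambda)\le K$, and (2) gives $\Lambda\le(1+\epsilon)\lambda+KD$. In terms of the original $C$,
$$\gamma\Lambda\le(1+\epsilon)(1+4\epsilon)\,\delta C+KD.$$
This completes the proof of Theorem 1. □

### 3.3. Consequences

We first take the worst case over the variances.

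**Corollary 1.1.** *Under Assumptions 1 and 2, as $\delta\to0$, uniformly in $M\ge2$,*
$$\sup_\sigma C^*(\sigma,\delta)=(1+o(1))\,\frac{2(M-1)}{\sqrt\pi}\,\frac{\sqrt{\log(1/\delta)}}{\delta}.$$

Because the statement is uniform in $M$, the $\log M$ that comes from simultaneous confidence bounds is unnecessary in the worst case.

*Proof.* Let $x_0=(M-1)\sqrt{2\log(1/\delta)}$. Since $D\le M$, it suffices to show that $x_0\le\sup_\sigma\Lambda\le x_0+4M$.

For $\sigma=(1,\dots,1,\delta/(2M))$, the level of index $M-1$ has $2^\ell\ge1/\delta$ and $d_\ell=M-1$. So $\Psi(x_0)\ge1$.

For arbitrary $\sigma$, let $M_\ell$ be the number of indices at level $\ell$, and let $i$ be one of them. The indices $j\le i$ with $H_j>H_i/2$ lie at level $\ell$ or $\ell+1$. They contribute at least half of $H_i$, and each contributes at most $1/\sigma_i$. Hence $d_\ell\le2(M_\ell+M_{\ell+1})$ and $\sum_\ell d_\ell\le4M$. Level $0$ has weight one, and $d_\ell\le M-1$ for $\ell\ge1$. Therefore
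$$\Psi(x_0+4M)\le\sum_\ell e^{-(4M)^2/(2d_\ell^2)}\le\sum_\ell\frac{d_\ell}{4M}\le1.\qquad\square$$

Geometric grids avoid the linear dependence on $M$.

**Corollary 1.2.** *Under Assumptions 1 and 2, let $\sigma_{i+1}=\kappa\sigma_i$ for a fixed $\kappa\in(0,1)$. As $M\to\infty$ and $\delta\to0$, at any relative rate,*
$$C^*(\sigma,\delta)=(1+o(1))\,\frac{2}{\sqrt\pi\,(1-\kappa)}\,\frac{\sqrt V}{\delta},\qquad V=\min\Big\{M\log\frac1\kappa,\ \log\frac M\delta\Big\}.$$

*Proof.* We have $D_i=(1-\kappa^i)/(1-\kappa)$ and $H_M/H_i\asymp\kappa^{i-M}$, with constants depending on $\kappa$. Each level contains a bounded number of indices. The weights in $\Psi$ sum to $O(e^V)$, so $\Lambda\le\sqrt{2V+O(1)}/(1-\kappa)$.

Let $n=\lfloor M/\log M\rfloor$. The indices $n<i\le2n$ have $D_i=(1-o(1))/(1-\kappa)$, and their levels have total weight at least $cn\min\{\kappa^{2n-M},1/\delta\}\ge e^{(1-o(1))V}$. Thus $\Lambda=(1+o(1))\sqrt{2V}/(1-\kappa)$. Since $V\to\infty$ and $D$ is bounded, Theorem 1 gives the result. □

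Tucker & Lee (2021) removed the factor $1/\kappa$ from the bound of Su et al. (2020), showing that coarse grids do not increase the constant. For (1), it is fine grids that increase it, through a factor $1/(1-\kappa)$ that no procedure can remove.

We can also place the two earlier procedures exactly.

**Theorem 2.** *Under Assumptions 1 and 2, fix $M\ge2$ and let $\mathrm{CNF}(i)=z\sigma_i$ with $z=\sqrt{2\log(M/\delta)}$. As $\delta\to0$, the smallest ratio at level $\delta$ that is valid for all $\sigma$ equals*
$$(a+b+o(1))\,\sup_\sigma C^*(\sigma,\delta),$$
*where $a+b=4$ for SLOPE and $a+b=\sqrt6$ for SLOPE++.*

*Proof.* Let $C_0=\gamma(a+b)(M-1)z/\delta$. By Corollary 1.1, we must show that this ratio is $(1+o(1))C_0$. Fix $\epsilon\le1/10$.

For the upper bound, let $C=(1+\epsilon)C_0$. The event $\max_j|g_j|>z$ has probability at most $\delta/z$. Outside it, suppose $E>Cm$ and $m=|e_i|$. Then $\hat i\ne i$, which leaves two cases.

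1. If $\hat i>i$, then $\hat i$ passes $i$, so $E\le m+(a+b)z\sigma_i$. Hence $|e_i|\le(a+b)z\sigma_i/(C-1)$. Summed over $i<M$, this has probability at most $\delta C_0/(C-1)$.
2. If $\hat i<i$, then $\hat i+1$ fails to pass some $j\le\hat i$. As in Tucker & Lee (2021), the triangle inequality and $a\ge1$ give $(b-1)z\sigma_j\le2\,\mathrm{BIAS}(i)$. So $E\le\mathrm{BIAS}(i)+z\sigma_j\le6\,\mathrm{BIAS}(i)$, and $|e_i|\le6\,\mathrm{BIAS}(i)/C$. With $u=\mathrm{BIAS}(i)/\sigma_i$ and $C\ge12$, this has probability at most $12ue^{-u^2/8}/C=O(1/C)$.

The total is at most $\delta/(1+\epsilon)+o(\delta)$, uniformly over $\sigma$ and the instances.

For the lower bound, take independent estimators of variance one. Let the first $M-1$ be unbiased, and give the last one bias $(1-\epsilon)(a+b)z$. Put $C=(1-3\epsilon)C_0$ and $r=(1-2\epsilon)(a+b)z/C$. If $\max_j|g_j|\le\epsilon z$, then all pairs pass, both procedures return $M$, and $E>Cr$. By independence, this occurs together with $\min_{i<M}|g_i|\le r$ with probability
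$$(1-o(1))\,\gamma(M-1)r=(1-o(1))\,\frac{1-2\epsilon}{1-3\epsilon}\,\delta,$$
which exceeds $\delta$ for small $\delta$. □

## 4. Bandwidth Selection

Su et al. (2020) and Tucker & Lee (2021) evaluate their procedures on bandwidth selection for bandits with continuous actions. We show that the lower bound holds in a Gaussian version of that task with a single context.

The target policy plays an action $x^*$, so $\theta^*=f(x^*)$ for an unknown reward function $f$. We condition on the logged actions $x_t$ and observe the rewards $f(x_t)$ plus independent standard normal noise. For bandwidths $h_1<\dots<h_M$, let $\hat\theta_i$ be the average reward of the $n_i\ge1$ logged actions within $h_i$ of $x^*$. This is the self-normalized boxcar estimator under uniform logging, and $\sigma_i=n_i^{-1/2}$.

**Corollary 1.3.** *Suppose $n_i\le\kappa^2n_{i+1}$ for all $i<M$, where $\kappa<1$. Consider selection procedures that see the entire log, and all reward functions for which $\mathrm{BIAS}(i)$ is nondecreasing. Their optimal ratio satisfies the bounds of Theorem 1, with $K$ and $\delta_0$ depending only on $\epsilon$ and $\kappa$.*

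*Proof.* The upper bound applies directly. For the lower bound, the covariance of the estimates is $\Gamma$. With $\rho_i=\sigma_{i+1}/\sigma_i\le\kappa$, the variables $g_1$ and $(g_{i+1}-\rho_ig_i)/\sqrt{1-\rho_i^2}$ are independent standard normals. The linear map from $g$ to these variables has norm at most $(1+\kappa)/\sqrt{1-\kappa^2}$. So (6) holds with $\Sigma=\Gamma$ and $\eta=(1-\kappa)/(1+\kappa)$.

The reward function $f(x)=\theta\,\mathbf 1\{|x-x^*|\le h_k\}$ produces the instance $\mathbb P_{k,\theta}$. These functions are constant between consecutive bandwidths and vanish beyond $h_M$. The conditional law of the log given $\hat\theta$ therefore does not depend on $(k,\theta)$. A procedure that uses the log can thus be simulated by a randomized procedure that uses only $\hat\theta$, and Section 3.2 applies. □

This corollary places no Lipschitz constraint on the reward function. All of our matching bounds assume exact Gaussianity and known variances, and we have not optimized $K$ or $\delta_0$.
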